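# Rates of convergence for dynamic polygons

Claude

*Autonomous unpublished manuscript*

## Abstract

The reversible jump algorithm of Pievatolo and Green, which samples simple polygons with any number of sides in a rectangular window, is shown to converge at a polynomial rate and no faster. Suppose that the probabilities of the move types are bounded away from zero. Then, for every $\epsilon>0$ and almost every starting polygon, the total variation distance from equilibrium after $n$ steps eventually lies between $n^{-17/2-\epsilon}$ and $n^{-3+\epsilon}$. The chain is therefore not geometrically ergodic, but averages of bounded functions, such as the restored greylevels, obey a central limit theorem from every starting polygon. These results hold for all non-negative penalties in the prior, including zero. When the penalty on the number of sides is superlinear, one additional move type makes the chain geometrically ergodic.

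*Keywords and phrases:* central limit theorem, Harris recurrence, polynomial ergodicity, random polygons, reversible jump MCMC, weak Poincaré inequality.

## 1 Introduction

A Bayesian restoration of an image is usually computed as an average along a Markov chain. Recurrence of the chain makes this average consistent. To attach a Monte Carlo error to it, one needs to know how quickly the chain forgets its past.

In this article we study this question for the method of Pievatolo and Green (1998). They represent the outline of an object by a simple polygon, and explore the posterior by moving, inserting and deleting vertices within the reversible jump framework of Green (1995). Their main theoretical conclusion is that the chain is Harris recurrent when the prior penalises the number of sides heavily enough. They state no rate of convergence, and leave open whether their reference measure is finite. A sampler of the same kind has been used in geophysics by Luo (2010).

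Several general results have a bearing on the problem. Geyer and Møller (1994) established geometric ergodicity for birth and death samplers of point processes under a stability condition. There any point may be removed, whereas a polygon may have very few removable vertices.

Roberts and Rosenthal (2006) give conditions for the Harris recurrence of Metropolis-within-Gibbs and trans-dimensional chains, without rates. Qin (2023) obtains geometric ergodicity for trans-dimensional chains with finitely many models, when the within-model chains converge geometrically. Neither gives a rate for the polygon sampler, and we know of no earlier rate or central limit theorem for it.

We obtain polynomial bounds from above and from below. The upper bound uses a weak Poincaré inequality, a tool developed by Röckner and Wang (2001) and adapted to MCMC by Andrieu *et al.* (2022). We prove the inequality by a path argument in the tradition of Diaconis and Stroock (1991). The paths come from the two-ears theorem of Meisters (1975) and the one-mouth theorem of Toussaint (1991), and their overlap is controlled by a counting theorem of Ajtai *et al.* (1982). The lower bound comes from a family of quadrilaterals which trap the chain. It is related to the observation of Roberts and Tweedie (1996) that rejection probabilities approaching one exclude geometric ergodicity, although here some moves are accepted freely and are merely too short to help.

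Section 2 sets out the model, and Section 3 the algorithm and the main theorem. Section 4 describes a modification with a geometric rate. Section 5 lists what remains open, and the proofs are collected in the Appendix.

## 2 The model

Let $D$ be a closed rectangle of area $|D|$. A *polygon* is a cyclic sequence of $k\ge3$ distinct points of $D$ whose sides form a simple closed curve, the $2k$ equivalent labellings being identified. Let $C_k$ be the set of polygons with $k$ vertices and $C=\bigcup_kC_k$. On $C_k$ the reference measure $\mu$ is Lebesgue measure divided by $2k$. Equivalently,

$$\mu(B)=\sum_{k}\frac1{k!}\int_{D^k}\#\{v\in B:\ v\text{ has vertex set }\{x_1,\dots,x_k\}\}\,dx_1\cdots dx_k. \tag{1}$$

The prior of Pievatolo and Green has $\mu$-density proportional to

$$\exp\Big\{-\beta k^\gamma-\frac\alpha k\sum_{i=1}^k(\theta_i(v)-\pi)^2\Big\}, \tag{2}$$

where $\alpha,\beta\ge0$ and the $\theta_i(v)$ are the interior angles. Their likelihood is positive and depends only on which pixel centres lie inside $v$, so it takes finitely many values.

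We shall need very little of this structure. We write $\pi$ both for the target distribution and for its density, and assume only that

$$w_k\le\pi(v)\le A^kw_k\qquad(v\in C_k,\ k\ge3) \tag{3}$$

for a constant $A\ge1$ and a positive non-increasing sequence $(w_k)$. The angle term in (2) is bounded. Hence the prior and the posterior satisfy (3) for all $\alpha,\beta\ge0$ and all real $\gamma$, with $w_k$ proportional to $e^{-\beta k^\gamma}$ if $\gamma\ge0$ and constant otherwise.

Ajtai *et al.* (1982) proved that there is an absolute constant $\Lambda$ such that any $k$ points in the plane are the vertex set of at most $\Lambda^k$ polygons. Collinear points are allowed, since a polygon remains simple under small displacements of its vertices. The value of $\Lambda$ does not matter here; Gabrielsson *et al.* (2027) give the bound $O(49.585^k)$ for the count. It follows directly from (1) that

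$$\mu(C_k)\le\frac{(\Lambda|D|)^k}{k!},\qquad \pi(C_k)\le w_3\frac{(A\Lambda|D|)^k}{k!}. \tag{4}$$

Thus $\mu(C)$ is finite, and every measurable function satisfying (3) can be normalised. The conditions used by Pievatolo and Green to make (2) proper, namely $\gamma>1$ with $\beta>0$, or $\gamma=1$ with $e^\beta>|D|$, can be dropped.

## 3 Convergence of the reversible jump algorithm

Fix $c>0$, and let $g_\delta$ be the centred bivariate normal density with covariance $(\delta/c)^2I$. From $v\in C_k$ the algorithm makes one of the following proposals.

1. *Perturbation*, with probability $m_k$. A vertex $x$ is chosen uniformly. If its neighbours are $a$ and $b$, it is displaced by a draw from $g_{|a-b|}$. The result $v'$ is accepted with probability $\min\{1,\pi(v')/\pi(v)\}$.

2. *Birth*, with probability $b_k$. A side $ab$, with midpoint $m$, is chosen uniformly. A point $\xi$ with density $g_{|a-b|}(\xi-m)$ is inserted between $a$ and $b$. The result $v'$ is accepted with probability equal to the smaller of 1 and
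$$\frac{\pi(v')\,d_{k+1}\,k}{\pi(v)\,b_k\,(k+1)\,g_{|a-b|}(\xi-m)}. \tag{5}$$

3. *Death*, with probability $d_k$. If $k\ge4$, a uniformly chosen vertex is deleted, and the acceptance ratio is the reciprocal of that of the reverse birth. If $k=3$, nothing happens.

Proposals outside $C$ are rejected. We assume that $m_k$, $b_k$ and $d_k$, which sum to one, are bounded away from zero. In the experiments of Pievatolo and Green they all equal $1/3$.

The resulting chain $(X_n)$ has a kernel $P$ which is reversible with respect to $\pi$. Its distance from equilibrium,

$$\Delta_n(v)=\sup_B|P^n(v,B)-\pi(B)|,$$

is non-increasing in $n$.

**Theorem 1.** *Suppose that $\pi$ satisfies (3) and that the move probabilities are bounded away from zero.*

*(a) For every $\kappa<3$ we have $\int\Delta_n\,d\pi=O(n^{-\kappa})$, and $\Delta_n(v)=O(n^{-\kappa})$ for $\pi$-almost every $v$.*

*(b) There is $c_0>0$ such that, for $\pi$-almost every $v$ and all $n$ beyond a point depending on $v$,*
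$$\Delta_n(v)\ge c_0\,n^{-17/2}(\log n)^{-35}.$$
*In particular, $P$ is not geometrically ergodic.*

*(c) The chain is Harris recurrent, and $\Delta_n(v)\to0$ for every $v\in C$.*

*(d) For every bounded measurable $f$ and every starting polygon, $n^{-1/2}\sum_{i=1}^n\{f(X_i)-\pi(f)\}$ converges in distribution to $N(0,\sigma_f^2)$, where*
$$\sigma_f^2=\operatorname{var}_\pi f+2\sum_{i\ge1}\operatorname{cov}_\pi\{f(X_0),f(X_i)\}\in[0,\infty).$$

Taking $f$ to be the greylevel of a pixel, part (d) shows that the estimated posterior mean image has the usual Monte Carlo error of order $n^{-1/2}$.

The obstruction behind (b) is a very small, very thin non-convex quadrilateral whose diagonals are both much shorter than its sides. Each perturbation is scaled by a diagonal and so achieves little. Each death is the reverse of a highly improbable birth, and is almost always refused. Births are refused because the polygon is small. Only polygons with at most five vertices enter the argument, so a heavier penalty on large $k$ cannot remove the difficulty.

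Part (b) also shows that the original proof of Harris recurrence needs to be replaced; we refer to the manuscript dated 30 May 1997. The small set and drift inequalities given there would together imply geometric ergodicity. They rely on a uniform lower bound for the probability of accepting a death, obtained by treating the standardised displacement $c(\xi-m)/|a-b|$ as bounded, which it is not. Part (c) recovers the conclusion by a different argument, for the wider class (3).

## 4 A modified algorithm

The trap disappears if some deaths are paired with births whose spread does not depend on the length of a side. For $k\ge4$ let $N(v)$ be the number of vertices of $v\in C_k$ whose deletion leaves a polygon. Since every polygon can be triangulated by diagonals, $N(v)\ge1$.

Define a kernel $P_0$ which makes each of the following proposals with probability $1/2$.

1. Insert a uniform point of $D$ in a uniformly chosen side. If the result $v'$ is a polygon, use the acceptance ratio $\pi(v')\,k|D|/\{\pi(v)N(v')\}$.

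2. Delete one of the $N(v)$ removable vertices, chosen uniformly, using the reciprocal of the ratio for the reverse insertion. If $k=3$, do nothing.

For $0<p\le1$ the kernel $P_*=(1-p)P+pP_0$ is reversible with respect to $\pi$. Put $\rho_k=\sup_{C_{k+1}}\pi/\inf_{C_k}\pi$.

**Theorem 2.** *Suppose that $\pi$ satisfies (3) and that $k\rho_k\to0$. Then there are $c_1<\infty$ and $\lambda<1$ such that*
$$\sup_B|P_*^n(v,B)-\pi(B)|\le c_12^k\lambda^n\qquad(v\in C_k,\ k\ge3,\ n\ge0).$$

The condition on $\rho_k$ holds for the prior (2) and for the posterior whenever $\beta>0$ and $\gamma>1$. This includes the value $\gamma=1.6$ used by Pievatolo and Green.

## 5 Discussion

Theorem 1 determines the type of convergence of the polygon sampler, but not the exact exponent. The number 3 arises because a polygon always has at least three vertices which are ears or mouths. The number $17/2$ arises from one explicit trap. We do not know whether either is sharp.

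The rates are proved for almost every starting polygon, while convergence and the central limit theorem are proved for all. The upper rate also holds for any initial distribution having a bounded density with respect to $\pi$, by the first assertion of (a). We have not tried to obtain constants that could be used to choose a burn-in period. Finally, we do not know whether Theorem 2 extends to $\beta=0$.

## Appendix

We write $\lesssim$ for an inequality up to a constant depending only on $D$, $\pi$ and the parameters of the algorithm. In the proof of Theorem 1(a), $f:C\to[0,1]$ is measurable and $t$ is large. Polygons with three collinear vertices form a null set and are ignored there.

### Transition kernels

Write $u+_ex$ for $u$ with $x$ inserted in the side $e$, and $v-x$ for $v$ with the vertex $x$ deleted. Terms involving a configuration outside $C$ are omitted. By (1), for $G\ge0$,

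$$\int_{C_{k-1}}\sum_e\int_DG(u+_ex,x)\,dx\,\mu(du)=\int_{C_k}\sum_{x:\,v-x\in C}G(v,x)\,\mu(dv). \tag{6}$$

This identity gives detailed balance between births and deaths, for both $P$ and $P_0$.

Next, let $\Psi$ be a measurable map from a subset of $C_k$ to $C_j$, such that the vertices of $\Psi v$ are among those of $v$. Then

$$\int G(\Psi v)\,\mu(dv)\le\frac{\Lambda^k}{k!}\binom kj|D|^{k-j}j!\int_{C_j}G\,d\mu\le e^{|D|}\Lambda^k\int_{C_j}G\,d\mu. \tag{7}$$

Indeed, in (1) there are at most $\Lambda^k$ polygons $v$ on given points, and $G(\Psi v)$ is at most the sum of $G$ over all polygons on $j$ of those points.

For a vertex $x$ with neighbours $a,b$, put

$$\delta=|a-b|,\qquad r=|x-(a+b)/2|,\qquad h=\text{distance from $x$ to the line }ab.$$

Call $x$ *blunt* if $r\le10\delta$. Let $L_0$ be $1/14$ of the shorter side of $D$, and let $R=\operatorname{diam}(D)/L_0\ge14$. Define

$$\mathcal E(f)=\frac12\iint\{f(v)-f(v')\}^2\,\pi(dv)P(v,dv'),$$

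$$\mathcal D_k=\int_{C_k}\sum_x\Big[\frac1{\delta^2}\int_{|y-x|\le R\delta}\{f(v)-f(v^{x\to y})\}^2dy+I(x\text{ blunt})\{f(v)-f(v-x)\}^2\Big]\mu(dv),$$

where $v^{x\to y}$ is $v$ with $x$ moved to $y$.

We have $g_\delta(z)\gtrsim\delta^{-2}\gtrsim1$ for $|z|\le R\delta$. By (3), the perturbations in $\mathcal D_k$ therefore have equilibrium flow density $\gtrsim w_k/(k\delta^2)$. The death of a blunt vertex has flow density

$$\min\Big\{\frac{\pi(v)d_k}k,\ \frac{\pi(v-x)\,b_{k-1}\,g_\delta(x-(a+b)/2)}{k-1}\Big\}\gtrsim\frac{w_k}k.$$

Consequently

$$\mathcal D_k\lesssim\frac k{w_k}\,\mathcal E(f). \tag{8}$$

### Triangles and quadrilaterals

Call a triangle *large* if its diameter exceeds $L_0$, and *small* otherwise. Let $\bar f$ be the $\mu$-average of $f$ over large triangles. We first show that

$$\int_{C_3}(f-\bar f)^2d\mu\lesssim\mathcal E(f). \tag{9}$$

Take large triangles $abx$ and $a'b'x'$, with longest sides $ab$ and $a'b'$. Choose $y$ uniformly among the points of $D$ further than $L_0$ from both $a$ and $a'$. Then choose $z$ uniformly among those further than $L_0$ from $y$. In the path

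$$abx\to aby\to azy\to a'zy\to a'b'y\to a'b'x',$$

the two vertices held fixed at each step are more than $L_0$ apart. If the end triangles are independent and uniform among large triangles, the eight points have a bounded joint density. The Cauchy–Schwarz inequality now gives $\int_{\rm large}(f-\bar f)^2d\mu\lesssim\mathcal D_3$.

For a small triangle $abx$ with longest side $ab$ of length $L$, move $x$ to a uniform point $y$ of $D$ within distance $7L$ of $a$. The region available to $y$ contains a quarter disc, and $|y-x|\le8L$. So the mean squared change in $f$, integrated over small triangles, is $\lesssim\mathcal D_3$.

The old vertex $x$ lies in the disc of radius $L$ about $a$, and any of the three vertices of the new triangle could be $y$. Hence the image of $\mu$ under this move has density at most $3\cdot4/49<1/4$. By Minkowski's inequality in $L^2(\mu)$,

$$\|f-\bar f\|_{\rm small}\le O(\mathcal D_3^{1/2})+\tfrac12\|f-\bar f\|_{C_3}.$$

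Adding the bound for large triangles, rearranging and using (8) proves (9).

We next show that

$$\int_{\{v\in C_4:\ \operatorname{diam}v\ge t^{-1/2}\}}(f-\bar f)^2d\mu\lesssim t\,\mathcal E(f). \tag{10}$$

Call a quadrilateral of diameter $L$ *wide* if one of its two diagonals, interior or not, has length at least $L/10$. A vertex off that diagonal is blunt, and its deletion leaves a triangle. By (7)–(9), the integral of $(f-\bar f)^2$ over wide quadrilaterals is $\lesssim\mathcal E(f)$.

If $v$ is not wide, its diagonals cannot cross, so we may label it with $v_3$ inside the triangle $v_1v_2v_4$. The midpoints of its diagonals are between $0.9L$ and $L$ apart, and its sides have length at least $0.8L$. Choose $y$ uniformly among the points of $D$ within $L/4$ of the mean of the four vertices. Its density is $\lesssim L^{-2}\le t$, and its distance from each vertex lies in $[0.15L,0.8L]$.

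Projection on the line through the two midpoints shows that $y,v_2,v_3,v_4$ lie in an open half-plane with $v_1$ on its boundary. Joining two or more of these points in angular order about $v_1$, and closing up through $v_1$, therefore gives a polygon.

By symmetry, suppose that $y$ is on the same side of the line $v_1v_3$ as $v_2$. Insert $y$ in its angular position, next to $v_2$, to form a pentagon $v^+$. Both $y$ and $v_2$ are blunt in $v^+$. Deleting $y$ gives $v$, and deleting $v_2$ gives the wide quadrilateral $v'=(v_1,y,v_3,v_4)$. By (6) and (7), the images of $\mu$ under $v\mapsto v^+$ and $v\mapsto v'$ have densities $\lesssim t$. The contribution of such $v$ to (10) is thus

$$\lesssim t\,\mathcal D_5+t\int_{\rm wide}(f-\bar f)^2d\mu\lesssim t\,\mathcal E(f).$$

### Removing an ear or a mouth

For $k\ge5$, call a vertex $x$ *exposed* if the closed triangle $axb$ meets the other $k-2$ sides only at $a$ and $b$. Deleting it leaves a polygon. An exposed vertex is an *ear* if its interior angle is convex and a *mouth* if it is reflex. Call $x$ *stiff* if

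$$r>10\delta\quad\text{and}\quad r^3>t\,\delta^2h.$$

An exposed vertex which is not stiff can be walked towards its base and then deleted, at the following cost:

$$\int_{C_k}\ \sum_{x\text{ exposed, not stiff}}\{f(v)-f(v-x)\}^2\mu(dv)\lesssim t(\log t)^3\,\mathcal D_k. \tag{11}$$

To prove this, fix $u\in C_{k-1}$ and a side $e=ab$. Let $\Omega$ be the set of $x\in D$, off the line $ab$, for which $u+_ex$ is a polygon with $x$ exposed. If $x\in\Omega$, then the interior of the triangle $axb$ is contained in $\Omega$. Put $F(x)=f(u+_ex)-f(u)$ and

$$I_0=\int_{x\in\Omega,\ r\le10\delta}F(x)^2dx,\qquad I_1=\frac1{\delta^2}\iint_{x,y\in\Omega,\ |x-y|\le5\delta}\{F(x)-F(y)\}^2dx\,dy.$$

By (6), it suffices to show that the integral of $F^2$ over the non-stiff points of $\Omega$ is $\lesssim t(\log t)^3(I_0+I_1)$. All three integrals scale as areas, so we take $\delta=1$ and put the origin at the midpoint of $ab$.

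Blunt points contribute $I_0$. Since $h\le r$, the other non-stiff points lie in the sets

$$\Omega_J=\{x\in\Omega:\ J\le|x|<2J,\ h\ge J^3/t\},\qquad J=8,16,32,\dots,\quad J\le\sqrt t.$$

For $x\in\Omega_J$, write the interior points of the triangle $axb$ as $sx+(1-s)z$, with $0<s<1$ and $z$ on $ab$. For $j=1,\dots,J$, let $Y_j$ be independent and uniform on the slices $(j-1)/J<s<j/J$. Put $Y_{J+1}=x$. Then $|Y_1|\le3$ and $|Y_{j+1}-Y_j|\le5$. The $j$th slice has area

$$\frac{h(J-j+1/2)}{J^2}\ge\frac{J(J-j+1)}{2t}. \tag{12}$$

The coordinates $(s,z)$ of $Y_{j+1}$ have a law which does not depend on $x$, and $s\ge j/J$. Changing variables from $x$ to $sx+(1-s)z$ gives

$$\int_{\Omega_J}E\,G(Y_{j+1})\,dx\le(J/j)^2\int_\Omega G\qquad(G\ge0).$$

We combine this with the bound on the density of $Y_j$ supplied by (12):

$$\int_{\Omega_J}E\{F(Y_{j+1})-F(Y_j)\}^2dx\le\frac{2tJ}{j^2(J-j+1)}\,I_1.$$

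Since $\Omega_J$ has area $\lesssim J^2$, (12) also gives $\int_{\Omega_J}EF(Y_1)^2dx\lesssim tI_0$. By the Cauchy–Schwarz inequality,

$$F(x)^2\le2F(Y_1)^2+2\Big(\sum_{j=1}^J\frac1j\Big)\sum_{j=1}^Jj\,\{F(Y_{j+1})-F(Y_j)\}^2.$$

As $\sum_jJ/\{j(J-j+1)\}\lesssim\log J$, we obtain $\int_{\Omega_J}F^2\lesssim t(\log t)^2(I_0+I_1)$. There are $O(\log t)$ values of $J$, and (11) follows.

### Polygons which cannot be reduced

Let $B_t$ consist of the quadrilaterals of diameter less than $t^{-1/2}$, together with the polygons with $k\ge5$ all of whose exposed vertices are stiff. We claim that

$$\mu(B_t\cap C_k)\lesssim k^3|D|^k\,t^{-3}(\log t)^3. \tag{13}$$

For $k=4$ this is immediate. For larger $k$ we need two estimates of area.

First fix $a$ and $x$, and let $L=|x-a|$. If $x$ is stiff, then $|r-L|\le\delta/2$ gives

$$\delta<L/9 \tag{14}$$

and $r^3\le2L^3$. Also $h=L|\sin\omega|$, where $\omega$ is the angle at $a$, so that $\delta^2|\sin\omega|<2L^2/t$. In polar coordinates about $a$,

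$$\operatorname{area}\{b:\ x\text{ stiff}\}\lesssim\int_0^L\min\Big\{1,\frac{L^2}{t\delta^2}\Big\}\delta\,d\delta\lesssim\frac{L^2\log t}t. \tag{15}$$

Both (14) and (15) hold with $a$ and $b$ interchanged.

Now fix $a$ and $b$ instead. Stiffness implies $h/r<\operatorname{diam}(D)^2/(t\delta^2)$. In polar coordinates about the midpoint of $ab$,

$$\operatorname{area}\{x\in D:\ x\text{ stiff}\}\lesssim\frac1{t\delta^2}. \tag{16}$$

We select three exposed vertices of a polygon with $k\ge5$. If it is convex, we take three consecutive vertices. Otherwise we take two ears of one triangulation and a mouth. These exist because every triangulation has at least two ears (Meisters, 1975) and every non-convex polygon has a mouth (Toussaint, 1991). For a polygon in $B_t$ all three are stiff.

Suppose first that some side has no selected endpoint. Label it $v_kv_1$, so that the selected indices lie strictly between $1$ and $k$. There are at most $k^3$ choices for them. Integrate over $v_k,v_{k-1},\dots,v_1$ in this order. For each selected index $i$, (15) bounds the integral over $v_{i+1}$ by a multiple of $t^{-1}\log t$. This gives the bound in (13).

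Otherwise the selected vertices cover all the sides, and $k$ is 5 or 6.

If $k=5$, we can label them $v_1,v_2,v_4$. Put $L=|v_1-v_2|$. By (14), both $|v_5-v_2|$ and $|v_3-v_1|$ are less than $L/9$, so $|v_3-v_5|\ge7L/9$. Integrating over $v_4$ by (16), and then over $v_3$ and $v_5$ by (15), gives at most a multiple of

$$\frac1{tL^2}\Big(\frac{L^2\log t}t\Big)^2\lesssim t^{-3}(\log t)^2.$$

If $k=6$, the selected vertices alternate, and we label the ears $v_1,v_3$ and the mouth $v_5$. Cutting off both ears leaves a quadrilateral with a reflex angle at $v_5$, so $v_5$ lies in the triangle $v_2v_4v_6$. Put $L=|v_2-v_4|$. Then $|v_5-v_4|\le\max\{L,|v_6-v_4|\}$, while (14) gives $|v_6-v_4|<|v_5-v_4|/9$. It follows that $|v_5-v_4|\le L$ and $|v_6-v_2|\ge8L/9$. Integrate over $v_1$ and $v_3$ by (16), then over $v_6$ by (15), and then over $v_5$. The result is at most a multiple of

$$\frac1{(tL^2)^2}\cdot\frac{L^2\log t}t\cdot L^2=t^{-3}\log t.$$

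In both cases the two remaining vertices range over the bounded set $D^2$. This proves (13).

### A weak Poincaré inequality

Let $K=\lceil4\log t/\log\log t\rceil$. By (4), polygons with more than $K$ vertices have probability at most $t^{-3}$ for large $t$. Any fixed constant raised to the power $K$ is $t^{o(1)}$.

For $v\notin B_t$ with at least five vertices, let $\Phi v$ be obtained by deleting the lexicographically first vertex which is exposed and not stiff. Given $v\in C_k$ with $4\le k\le K$, put $v^{(k)}=v$ and $v^{(j-1)}=\Phi v^{(j)}$, stopping on reaching $B_t$ or $C_4$. Call $v$ *good* if this sequence avoids $B_t$.

By (3), (7) and (13), the polygons with $4\le k\le K$ which are not good have probability at most

$$\sum_{k=4}^Kw_3(A\Lambda)^ke^{|D|}\sum_{j=4}^k\mu(B_t\cap C_j)\le t^{-3+o(1)}.$$

For a good polygon,

$$\{f(v)-\bar f\}^2\le K\Big[\sum_{j=5}^k\{f(v^{(j)})-f(\Phi v^{(j)})\}^2+\{f(v^{(4)})-\bar f\}^2\Big].$$

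Apply (7) to each map $v\mapsto v^{(j)}$, and then use (8), (10) and (11). This gives

$$\int_{\text{good }v\in C_k}(f-\bar f)^2d\pi\lesssim K(A\Lambda)^kw_k\Big[\sum_{j=5}^k\frac j{w_j}\,t(\log t)^3+t\Big]\mathcal E(f).$$

Here $w_k\le w_j\le w_3$. Sum over $k$, add (9), and bound $(f-\bar f)^2$ by 1 on the remaining polygons. Uniformly in $f$,

$$\operatorname{var}_\pi f\le t^{1+o(1)}\mathcal E(f)+t^{-3+o(1)}.$$

Hence for each $0<\kappa<3$ there is $c_\kappa\ge1$ such that

$$\operatorname{var}_\pi f\le s\,\mathcal E(f)+c_\kappa s^{-\kappa}\qquad(s\ge1,\ 0\le f\le1). \tag{17}$$

### The upper bound

Choose three small discs in $D$ such that no line meets all three. Let $U$ be the set of triangles with one vertex in each, and let $\nu=\pi(\cdot\mid U)$. Perturbing the three vertices in turn shows that $P^3(v,\cdot)\ge\eta\nu$ for $v\in U$, with some $\eta>0$.

We split the chain with kernel $P^3$ as in Nummelin (1978). A step from $U$ is a *regeneration* with probability $\eta$, and the new state is then drawn from $\nu$. Steps without regeneration have the kernel

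$$Q(v,\cdot)=P^3(v,\cdot)-\eta I(v\in U)\,\nu,$$

which is self-adjoint on $L^2(\pi)$. Put $\psi_n=Q^n1$ and $u_n=\pi(\psi_n)$. Thus $0\le\psi_n\le1$, and $u_n$ is the probability of no regeneration in $n$ steps from equilibrium.

By self-adjointness, $u_{2n}=\pi(\psi_n^2)$. Since $1-\lambda^3\ge(1-\lambda)/2$ on $[-1,1]$, the spectral theorem gives

$$u_{2n}-u_{2n+2}\ge u_{2n}-u_{2n+1}=\langle\psi_n,(I-Q)\psi_n\rangle\ge\tfrac12\mathcal E(\psi_n)+\eta\pi(U)\nu(\psi_n)^2.$$

Also $\{\pi(\psi_n)-\nu(\psi_n)\}^2\le\operatorname{var}_\pi(\psi_n)/\pi(U)$, so that $u_{2n}\lesssim\operatorname{var}_\pi\psi_n+\nu(\psi_n)^2$. Together with (17), this gives a constant $c'\ge1$, depending on $\kappa$, for which

$$u_{2n}\le c's(u_{2n}-u_{2n+2})+c's^{-\kappa}\qquad(s\ge1).$$

Choose $s$ to make the last term $u_{2n}/2$. Then $u_{2n}-u_{2n+2}\ge c''u_{2n}^{1+1/\kappa}$ with $c''>0$. Hence $u_{2n}^{-1/\kappa}$ increases by at least $c''/\kappa$ at each step, and $u_n=O(n^{-\kappa})$.

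From equilibrium, the time of the first regeneration therefore has finite moments of all orders below 3. So has the time between regenerations, whose tail is $\nu(\psi_n)\le u_n/\pi(U)$. The latter time equals 1 with probability $\eta$, so its law is aperiodic.

We use the following theorem of Lindvall (1979). Suppose that two independent discrete renewal processes have the same aperiodic increment law, and that the delays and increments have finite moments of order $\kappa\ge1$. Then their first common renewal time $T$ has a finite moment of order $\kappa$.

Apply this to two independent split chains started from $\pi$. They can be made to agree from time $T$ onwards, so

$$\int\Delta_{3n}\,d\pi\le\Pr(T>n)=O(n^{-\kappa})\qquad(1\le\kappa<3).$$

By monotonicity, this proves the first assertion of Theorem 1(a). Using it with an exponent between $\kappa$ and 3, Markov's inequality shows that $\sum_j\pi\{v:\Delta_{2^j}(v)>2^{-j\kappa}\}<\infty$. The Borel–Cantelli lemma and monotonicity give the second assertion.

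### The lower bound

Let $\varepsilon$ be small, $\ell=\log(1/\varepsilon)$ and $\tau(s)=\max\{0,1-|s|\}$. In a non-convex quadrilateral let $q$ be the reflex vertex and $p$ the opposite one, and call the other two vertices the *wings*. Take positively oriented orthonormal coordinates with origin $p$ and first axis pointing towards $q$. The wings are then $(x,y)$ and $(x',-y')$, with $y,y'>0$. Set

$$f(v)=I(|p-q|\le\varepsilon^4)\ \tau\Big(\frac x\varepsilon-2\Big)\tau\Big(\frac{\ell(x-x')}{\varepsilon^2}\Big)\tau\Big(\frac y{\varepsilon^3}-2\Big)\tau\Big(\frac{y'}{\varepsilon^3}-2\Big),$$

and let $f=0$ on all other polygons. Write $S=\{f>0\}$.

Any four points of $D$ with $p\ne q$ which make this expression positive form a quadrilateral with reflex vertex $q$. Integration over $q,x,x',y,y'$ contributes factors of order $\varepsilon^8,\varepsilon,\varepsilon^2/\ell,\varepsilon^3,\varepsilon^3$ respectively. Therefore

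$$\varepsilon^{17}/\ell\lesssim\pi(f^2)\le\pi(S)\lesssim\varepsilon^{17}/\ell. \tag{18}$$

We claim that

$$\int\{f(v)-f(v')\}^2P(v,dv')\lesssim\varepsilon^2\ell^2\qquad(v\in S). \tag{19}$$

There are four kinds of move to consider. Recall that $\pi$ is bounded above and away from zero on $C_3\cup C_4\cup C_5$.

*Births.* By (5), the density of an accepted new vertex is $\lesssim1$. Points within $\varepsilon\ell$ of the midpoint of the chosen side thus contribute $\lesssim\varepsilon^2\ell^2$. Every side is shorter than $4\varepsilon$, so more distant points are proposed with probability at most $\exp(-c^2\ell^2/32)\lesssim\varepsilon^2$.

*Deaths.* Every vertex has $r\ge\varepsilon/2$ and $\delta\le\varepsilon^2$. The acceptance probability is

$$\lesssim\delta^{-2}\exp\{-c^2r^2/(2\delta^2)\}\lesssim\delta^4/r^6\lesssim\varepsilon^2.$$

*Perturbations of a wing.* The displacement $\zeta$ has $E|\zeta|^2\lesssim\varepsilon^8$. If $|\zeta|<\varepsilon^3$, the roles of the vertices are unchanged, and the formula for $f$ gives $|f(v)-f(v')|\lesssim|\zeta|/\varepsilon^3$. The same bound is trivial for larger $|\zeta|$. The contribution is $\lesssim\varepsilon^2$.

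*Perturbations of $p$ or $q$.* Let $o$ be whichever of the two stays fixed, and let $\xi$ be the proposed position of the other. The distance between the wings lies in $[2\varepsilon^3,2\varepsilon^2/\ell]$. A simple quadrilateral has a diagonal whose line separates the other two vertices. So the proposal is admissible only in one of two cases.

In the first, the line $o\xi$ separates the wings. Then $\xi$ lies in a double cone with apex $o$ and angle $\lesssim\varepsilon^2$. The proposal is centred within $\varepsilon^4$ of $o$, which is less than one standard deviation. Its density is therefore at most a constant multiple of the isotropic normal density centred at $o$ with twice the variance. This case has probability $\lesssim\varepsilon^2$.

In the second, the line through the wings separates $o$ from $\xi$. The triangle formed by $o$ and the wings has area at least $\varepsilon^4/2$, so $o$ is at distance at least $\varepsilon^2\ell/2$ from that line. The displacement must exceed $\varepsilon^2\ell/4$, while its standard deviation is at most $2\varepsilon^2/(c\ell)$. This has probability at most $\exp(-c^2\ell^4/128)\lesssim\varepsilon^2$.

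This proves (19). By reversibility and (18), $\mathcal E(f)\lesssim\varepsilon^2\ell^2\pi(f^2)$. Since $1-\lambda^n\le n(1-\lambda)$ on $[-1,1]$,

$$\int_{C\setminus S}P^n(f^2)\,d\pi\le E_\pi\{f(X_n)-f(X_0)\}^2\le2n\,\mathcal E(f)\lesssim n\varepsilon^2\ell^2\,\pi(f^2).$$

Now take $n=2^j$ and $\varepsilon=2^{-j/2}j^{-2}$, and write $f_j,S_j$ for the corresponding function and set. Markov's inequality gives

$$\pi\{v\notin S_j:\ P^{2^j}(f_j^2)(v)>\pi(f_j^2)/2\}\lesssim j^{-2}.$$

Each polygon belongs to only finitely many $S_j$. By the Borel–Cantelli lemma and (18), for almost every $v$ and all large $j$,

$$\Delta_{2^j}(v)\ge\pi(f_j^2)/2\gtrsim2^{-17j/2}j^{-35}.$$

Monotonicity of $\Delta_n(v)$ yields Theorem 1(b).

### Harris recurrence

Following the approach of Roberts and Rosenthal (2006), we show that every vertex of the starting polygon is eventually moved or deleted. The starting polygon is now arbitrary.

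For a subset $Z$ of its vertices, let $C^Z$ be the set of polygons whose vertices include $Z$. Define

$$\mu^Z(B)=\sum_{j\ge0}\frac1{j!}\int_{D^j}\#\{v\in B:\ v\text{ has vertex set }Z\cup\{x_1,\dots,x_j\}\}\,dx_1\cdots dx_j.$$

As in (4), the measure $\pi^Z(dv)=\pi(v)\mu^Z(dv)$ is finite. Identity (6) holds for $\mu^Z$, with the sum on the right restricted to $x\notin Z$, and the perturbation proposals are symmetric. Hence the restriction of $P$ to $C^Z$ is a sub-Markov kernel reversible with respect to $\pi^Z$.

Suppose that $Z\ne\emptyset$, and let $H(v)$ be the probability of never leaving $C^Z$ from $v$. Then $H(v)=\int_{C^Z}H(v')P(v,dv')$. Reversibility and the inequality $2H(v)H(v')\le H(v)^2+H(v')^2$ give

$$\int H^2d\pi^Z\le\int H(v)^2P(v,C^Z)\,\pi^Z(dv).$$

But $P(v,C^Z)<1$ for every $v\in C^Z$, because all sufficiently small displacements within $D$ of a vertex in $Z$ are admissible. Thus $H=0$ almost everywhere for $\mu^Z$.

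Let $Z_n$ be the set of original vertices present at time $n$. Almost surely it is non-increasing, and so eventually constant. The other vertices of $X_n$ are among the points proposed so far, each of which has a density given the past. Hence, on $\{Z_n=Z\}$, the law of $X_n$ is absolutely continuous with respect to $\mu^Z$. For non-empty $Z$ it follows that

$$\Pr(Z_i=Z\text{ for all }i\ge n)\le E\{H(X_n);\,Z_n=Z\}=0.$$

So $Z_n$ is eventually empty, and the singular part of the law of $X_n$ with respect to $\mu^\emptyset=\mu$ has mass tending to zero.

The measures $\mu$ and $\pi$ are equivalent. By part (a) and dominated convergence, the chain converges from every absolutely continuous initial law. Therefore $\Delta_n(v)\to0$ for every $v$. This implies irreducibility, aperiodicity and Harris recurrence (Roberts and Rosenthal, 2006, Theorem 6), which proves Theorem 1(c).

### The central limit theorem

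The strong mixing coefficients of the stationary chain are at most $\int\Delta_n\,d\pi$, and are summable by part (a). A bounded stationary sequence with summable strong mixing coefficients has absolutely summable covariances and satisfies the central limit theorem, the limit being degenerate if $\sigma_f^2=0$ (Ibragimov and Linnik, 1971, Theorem 18.5.4). This proves Theorem 1(d) when $X_0$ has law $\pi$.

From an arbitrary $v$, the law of $(X_i)_{i\ge n_0}$ is within $\Delta_{n_0}(v)$ of the stationary law in total variation. The first $n_0$ terms do not affect the limit. Letting $n\to\infty$ and then $n_0\to\infty$ completes the proof.

### Geometric ergodicity of the modified algorithm

We use a drift argument of the kind given for point processes by Geyer and Møller (1994). From $C_k$, the probability of an accepted birth is at most $|D|\rho_k$ under $P$, by (5), and at most $k|D|\rho_k$ under $P_0$. Both bounds tend to zero. A deletion proposed by $P_0$ has acceptance ratio at least $1/\{(k-1)|D|\rho_{k-1}\}$, which exceeds 1 for large $k$.

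Put $V=2^k$ on $C_k$. Then $P_*V\le2V$ everywhere, and there is $K_0$ such that

$$P_*V\le(1-p/8)V\qquad\text{on }C_k,\ k>K_0. \tag{20}$$

Fix any $K$. By (3), from a polygon with at most $K$ vertices, successive deletions under $P_0$ reach a triangle with probability bounded away from zero. At a triangle the chain stays put with probability at least $p/2$.

Almost every point of $D$ can be inserted in at least one side of a given triangle, since four points in general position are always the vertices of some polygon. Any prescribed old vertex can then be deleted. Both acceptance probabilities are bounded away from zero, and three such pairs of moves replace all three vertices by uniform points. Thus for each $n\ge K+6$ there is $\eta_{n,K}>0$ with

$$P_*^n(v,\cdot)\ge\eta_{n,K}\,\mu(\cdot\cap C_3)\qquad(v\in C_3\cup\dots\cup C_K).$$

So $P_*$ is irreducible and aperiodic, and $C_3\cup\dots\cup C_{K_0}$ is a small set. For such a chain, the drift (20) off a small set on which $P_*V$ is bounded implies a total variation bound $c_1V(v)\lambda^n$ with $\lambda<1$ (Meyn and Tweedie, 1993, Theorem 15.0.1). This proves Theorem 2.
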